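# Limits of approximate inclusion–exclusion for DNFs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mansour's theorem approximates every size-$s$ DNF, to constant error under the uniform distribution, by a polynomial with $s^{O(\log\log s)}$ monomials. Lecomte and Tan find such monomials inside small unions of terms. We ask whether the unions themselves are enough: can a DNF be approximated by keeping and reweighting a few summands of its inclusion–exclusion formula?

In general it cannot. Some monotone size-$s$ DNFs require degree $t=2^{\Omega((\log s/\log\log s)^{1/3})}$ in their terms, and $2^{\Omega(t)}$ summands, before the mean squared error drops noticeably below that of a constant. For Bonferroni-type inequalities we prove a degree lower bound of $2^{\Omega((\log s)^{1/4})}$. We also construct width-$w$ DNFs with constant Fourier weight on sets whose covers by terms all contain $w^{1+\Omega(1)}$ variables.

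The main tool is an operation that doubles the required degree while increasing the width only additively.

## 1 Introduction

A DNF comes with a list of terms, and one may hope that its good polynomial approximations can be read off that list. The basic approximation result is due to Mansour [Man95]. Throughout, DNFs take values in $\{0,1\}$, and inputs are uniformly random unless stated otherwise.

**Mansour's theorem.** *Fix $\varepsilon>0$. For every size-$s$ DNF $f$ there is a polynomial $p$ of degree $O(\log s)$, with $s^{O(\log\log s)}$ monomials, such that $\mathbb E(f-p)^2\le\varepsilon$.*

Two later refinements tie the approximator to the terms. Lecomte and Tan [LT21] keep only Fourier coefficients whose sets are contained in a small union of terms. For *read-$k$* DNFs, in which each variable occurs in at most $k$ terms, this gives $s^{O(\log\log k)}$ coefficients. The earlier approximators of Klivans, Lee and Wan [KLW10] use only the *values* of the terms: they are polynomials in the number of satisfied terms.

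For $f=T_1\vee\dots\vee T_s$, a *polynomial in the terms of $f$* is an expression
$$p=\sum_{J\subseteq[s]}a_JT_J,\qquad T_J:=\prod_{j\in J}T_j,$$
with arbitrary real coefficients. We call $T_J$ a monomial of degree $|J|$. Inclusion–exclusion writes $f$ exactly in this form.

**Question.** *Is every size-$s$ DNF approximated by a polynomial in its terms of degree $\operatorname{polylog}(s)$, or at least by one with quasipolynomially many monomials?*

The answer is yes for constant-read DNFs and for random DNFs [KLW10]. It is also yes for DNFs on $n=\operatorname{polylog}(s)$ variables, since any nonzero product of terms equals a product of at most $n$ of them. Our main result is that the answer in general is no.

**Theorem 1.** *For all large $s$ there are a monotone DNF $f$ of size at most $s$ and a number*
$$t=2^{\Omega\left((\log s/\log\log s)^{1/3}\right)}$$
*such that the following holds. If a polynomial $p$ in the terms of $f$ has at most $2^{t/2}$ monomials of degree $t$ or more, then $\mathbb E(f-p)^2\ge\frac14-o(1)$.*

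The constant $\frac12$ already has error $\frac14$. So for this DNF, any constant improvement takes a number of monomials that is doubly exponential in a power of $\log s$, although $s^{O(\log\log s)}$ Fourier coefficients suffice. A size-$k$ DNF is read-$k$, so the same lower bounds hold for read-$k$ DNFs with $k$ in place of $s$.

The obstruction does not come from a redundant representation. Every term of $f$ has a variable of its own. The terms are therefore exactly the minterms of $f$, and their nonempty products are exactly the monomials of the multilinear expansion of $f$ over $\{0,1\}^n$.

At the cost of a smaller exponent, we obtain a stronger kind of obstruction.

**Theorem 2.** *For all large $s$ there are a monotone DNF $f$ of size at most $s$, a number $t=2^{\Omega((\log s)^{1/4})}$, and two distributions $\nu_0,\nu_1$ on its inputs such that:*

1. *every conjunction of fewer than $t$ terms has the same probability under $\nu_0$, under $\nu_1$, and under the uniform distribution;*
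2. *$f$ accepts with probability $o(1)$ under $\nu_0$, $1-o(1)$ under $\nu_1$, and $\frac12-o(1)$ under the uniform distribution;*
3. *both distributions have density at most $2$ with respect to the uniform distribution.*

*Moreover, $\mathbb E|f-p|\ge\frac12-o(1)$ for every polynomial $p$ of degree less than $t$ in the terms of $f$.*

For such a polynomial, a pointwise inequality $p\le f$ forces $\mathbb Ep\le o(1)$, and $p\ge f$ forces $\mathbb Ep\ge1-o(1)$. Thus Bonferroni-type inequalities of order less than $t$ give essentially no information about $f$, even when their coefficients are tailored to $f$. By contrast, Bazzi [Baz09] proved that agreement with the uniform distribution on all sets of $O(\log^2s)$ *variables* determines the acceptance probability to any fixed accuracy.

The best general upper bound we know on the degree is $O(\sqrt s)$, from the approximate degree of OR [LN90, NS94]. We do not close this gap.

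Fourier coefficients behave better. By the degree bound in Mansour's theorem, all but $\varepsilon$ of the Fourier weight lies on sets covered by $O(\log s)$ terms. Our last result shows that a power of $\log s$ is necessary here.

**Theorem 3.** *Let $\gamma=\log_2(9/8)>0.169$. For every power of two $w$ there is a DNF of width $3w$ and size $2^{O(w)}$ that has Fourier weight at least $1/20$ on sets $S$ with the following properties: $|S|\ge w$, and every family of terms covering $S$ has at least $w^\gamma/2$ members and contains at least $w^{1+\gamma}/2$ variables.*

At constant error, Lecomte and Tan discard the sets whose covers contain more than $O(w\log k)$ variables, following a suggestion of Lovett and Zhang [LZ19]. This cutoff is the source of their exponent $\log\log k$. For error below $1/20$, Theorem 3 shows that no cutoff of the form $w(\log k)^{o(1)}$ works for all DNFs.

### 1.1 Other related work

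Linial and Nisan [LN90] showed that intersections of order $\Theta(\sqrt s)$ are necessary and sufficient to approximate the probability of a union of $s$ arbitrary events. Kahn, Linial and Samorodnitsky [KLS96] found that subcubes are special: among DNFs on $n$ variables, intersections of order $O(\log n)$ determine the number of satisfying assignments exactly. Our DNFs have $n=\operatorname{poly}(s)$. Theorem 2 therefore shows that this determination cannot be certified, even approximately, by Bonferroni-type inequalities of comparable order.

Bogdanov et al. [BDF+22] construct sources, sampled by polynomial-size decision trees, that agree on every $\Omega(\sqrt s)$ coordinates and are distinguished by OR. In our setting each coordinate is a single conjunction of uniform bits. We know of no earlier superpolylogarithmic degree lower bound, at constant error, in that setting. Goaoc et al. [GMP+15] shorten exact inclusion–exclusion formulas when the Venn diagram has few regions. The DNF of Theorem 1 has all possible regions.

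The read-$k$ bound of [KLW10] was improved by Servedio and Tan [ST19] and then by [LT21]. More recently, Wu and Peng, and also Gajulapalli and Saraogi, obtained $\operatorname{poly}(s)$ Fourier coefficients at constant error for read up to $s^{O(1/\log\log s)}$; see the account in [Ghe26, §1.4]. Our results concern which monomials an approximator can use. They do not refute Mansour's conjecture that $\operatorname{poly}(s)$ Fourier coefficients always suffice.

### 1.2 Our techniques

We track two numbers for a monotone DNF $g$. One is its acceptance probability $\mu(g)$. The other is its *visible probability* $\beta_t(g)\le\mu(g)$, which measures how much of $\mu(g)$ polynomials of degree less than $t$ in the terms can detect. For $t=2$ and squared error, it is the best lower bound on $\mu(g)$ given by the weighted second moment method. We want $\beta_t\ll\mu$ with $t$ large.

**Multiplying degrees (Section 3).** Attach an independent copy of $g$ to each term of an outer DNF. A monomial of degree less than $2t$ can spend degree $t$ on at most one copy. We show that a polynomial of such degree does no better than a *linear* polynomial in the outer terms, except that it is excused from its error whenever some copy attached to a satisfied term is visible.

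**Defeating linear polynomials (Section 4).** A linear polynomial fails if the number $N$ of satisfied outer terms is occasionally huge. We use $\bigwedge_{i\le r}(z_{i,0}\vee z_{i,1})$. Conditioned on any one of its terms being satisfied, $\log N$ fluctuates by about $\sqrt r$. This defeats linear polynomials even after the excused inputs are removed, provided $\log(\mu/\beta_t)$ is not much more than $\sqrt r$.

**Iterating (Section 5).** Each round doubles $t$, adds about $r$ to the width, and uses up a small part of $\log(\mu/\beta_t)$. Ignoring logarithmic factors, $D$ rounds need $r\approx D^2$. This gives degree $2^D$ at width about $D^3$.

The first step adapts the block composition of dual witnesses from the approximate degree literature [SZ09, She13, BT15]. The passage from degree to sparsity is a random restriction in the style of Krause and Pudlák [KP97]. Theorem 3 has a separate proof, based on the standard description of the spectrum of recursive majority as a branching process.

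## 2 Preliminaries

We fix notation here. See [OD14] for background.

### 2.1 Boolean functions and Fourier analysis

For $p:\{0,1\}^n\to\mathbb R$, write $\|p\|_q=(\mathbb E|p|^q)^{1/q}$ and $\|p\|_\infty=\max|p|$. We use $q\in\{1,2\}$, with dual exponents $1^*=\infty$ and $2^*=2$.

**Fact 4 (Hahn–Banach).** *Let $V$ be a space of functions on $\{0,1\}^n$, and let $\Lambda$ be a linear functional on $V$ with $|\Lambda p|\le B\|p\|_q$. Then there is a function $\varphi$ with $\|\varphi\|_{q^*}\le B$ and $\mathbb E[\varphi p]=\Lambda p$ for all $p\in V$.*

The Fourier coefficients of $p$ are $\widehat p(S)=\mathbb E[p(x)(-1)^{\sum_{i\in S}x_i}]$. The *Fourier weight* of a family $\mathcal S$ is $\sum_{S\in\mathcal S}\widehat p(S)^2$. By Parseval's identity, the total weight is $\|p\|_2^2$.

### 2.2 DNFs

A DNF is an OR of nonempty conjunctions of literals, called *terms*. Its *size* is the number of terms, and its *width* is the largest number of literals in a term. It is *monotone* if no literal is negated. A family of terms *covers* $S$ if every variable of $S$ occurs in one of them.

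We write $\mu(g)=\Pr[g=1]$, and $N_g(x)$ for the number of terms of $g$ satisfied by $x$. Let
$$V_t(g)=\operatorname{span}\{T_J:|J|<t\}.$$
Thus $V_1(g)$ consists of the constants. If $g$ is monotone and $p\in V_t(g)$, then $p(0)$ is the constant coefficient of $p$, and $p(x)=p(0)$ whenever $g(x)=0$.

### 2.3 Attaching one DNF to another

Given DNFs $H=\bigvee_cA_c(z)$ and $g=\bigvee_jT_j(y)$, define
$$H[g]=\bigvee_c\bigvee_jA_c(z)\wedge T_j(y^c),$$
where the $y^c$ are disjoint blocks of fresh variables. So each *term* of $H$ receives its own copy of $g$. Sizes multiply, widths add, and
$$1-\mu(H[g])=\mathbb E_z\,(1-\mu(g))^{N_H(z)}.\tag{1}$$
We write $\mathrm{Tribes}_{Q,a}$ for the monotone DNF with $Q$ disjoint terms of $a$ variables each.

### 2.4 Miscellaneous

Logarithms are in base $2$. For $0\le x\le\frac12$ we have $1-x\ge4^{-x}$ and $1-e^{-2x}\ge x$. In particular,
$$(1-2^{-m})^{N}\ge\tfrac14\qquad\text{for } m\ge1\text{ and }0\le N\le2^m.\tag{2}$$

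## 3 Visible probability and the composition lemma

Fix $q\in\{1,2\}$. All DNFs in this section and the next are monotone.

**Definition 5.** The *visible probability* of $g$ below degree $t$ is
$$\beta_t(g)=1-\min\{\mathbb E|p|^q:\ p\in V_t(g),\ p(0)=1\}.$$

Every admissible $p$ equals $1$ wherever $g=0$, and $p=1$ is admissible. Hence
$$0=\beta_1(g)\le\beta_t(g)\le\mu(g)<1.$$
Once $t$ exceeds the size of $g$, we may take $p=1-g$, and then $\beta_t(g)=\mu(g)$.

By scaling, every $p\in V_t(g)$ satisfies
$$\mathbb E|p|^q\ge(1-\beta_t(g))\,|p(0)|^q.\tag{3}$$
We will use this inequality in its dual form.

**Lemma 6.** *There is a function $\varphi$ such that $\|\varphi\|_{q^*}\le(1-\beta_t(g))^{-1/q}$, $\mathbb E\varphi=1$, and $\mathbb E[\varphi T_J]=0$ whenever $1\le|J|<t$.*

*Proof.* Apply Fact 4 to the functional $p\mapsto p(0)$ on $V_t(g)$, using (3). ∎

Averaging against $\varphi$ erases low-degree monomials. Doing so in a copy of $g$ costs a factor $1-\beta_t(g)$, so we do it only in the copies whose outer term is satisfied.

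**Lemma 7 (composition).** *For all integers $K,t\ge1$,*
$$1-\beta_{Kt}(H[g])\ \ge\ \min_{\substack{P\in V_K(H)\\P(0)=1}}\ \mathbb E_z\Big[|P(z)|^q\,(1-\beta_t(g))^{N_H(z)}\Big].$$

*Proof.* Let $p\in V_{Kt}(H[g])$ satisfy $p(0)=1$. With $\varphi$ from Lemma 6, define
$$P(z)=\mathbb E_y\Big[p(z,y)\prod_{c:\,A_c(z)=1}\varphi(y^c)\Big].$$

We first show that $P\in V_K(H)$. A monomial of $p$ is indexed by a set $J$ of fewer than $Kt$ pairs $(c,j)$. Put $J_c=\{j:(c,j)\in J\}$ and $C=\{c:J_c\ne\emptyset\}$. The monomial equals $A_C(z)\prod_{c\in C}T_{J_c}(y^c)$, and its contribution to $P$ is its coefficient times
$$A_C(z)\prod_{c\in C}\mathbb E[\varphi T_{J_c}].\tag{4}$$
Indeed, if $A_C(z)=0$, the monomial vanishes. Otherwise each copy in $C$ receives a factor $\varphi$, and the remaining factors average to $\mathbb E\varphi=1$.

If $|C|\ge K$, then some $c\in C$ has $1\le|J_c|<t$, so (4) is zero. Thus $P\in V_K(H)$. Only $J=\emptyset$ contributes at $z=0$, so $P(0)=1$.

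For fixed $z$, the product of the factors $\varphi(y^c)$ has $q^*$-norm at most $(1-\beta_t(g))^{-N_H(z)/q}$, because the blocks are independent. Hölder's inequality gives
$$|P(z)|^q(1-\beta_t(g))^{N_H(z)}\le\mathbb E_y|p(z,y)|^q.$$
Average over $z$ and minimize over $p$. ∎

The case $K=1$ lets us rescale both probabilities without changing the degree.

**Corollary 8.** *The DNF $g'=\mathrm{Tribes}_{Q,a}[g]$ satisfies*
$$\mu(g')=1-(1-2^{-a}\mu(g))^Q\qquad\text{and}\qquad\beta_t(g')\le Q2^{-a}\beta_t(g).$$

*Proof.* The first claim follows from independence. For the second, let $H=\mathrm{Tribes}_{Q,a}$. Lemma 7 with $K=1$ gives
$$1-\beta_t(g')\ge\mathbb E(1-\beta_t(g))^{N_H}\ge1-\beta_t(g)\,\mathbb EN_H,$$
and $\mathbb EN_H=Q2^{-a}$. ∎

## 4 How much can a linear polynomial see?

To use Lemma 7 with $K=2$, we need an outer DNF on which linear polynomials do badly. Let
$$G_r=\bigwedge_{i=1}^r(z_{i,0}\vee z_{i,1})=\bigvee_{c\in\{0,1\}^r}\ \bigwedge_{i=1}^rz_{i,c_i}.$$
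This DNF has $2^r$ terms of width $r$. The number of satisfied terms is $N=\prod_i(z_{i,0}+z_{i,1})$, which is zero or a power of two.

Write $\pi_b=\binom rb2^{-r}$. Since $\Pr[N=2^b]=\binom rb4^{-b}2^{-(r-b)}$, we have
$$\Pr[N=2^b]=\pi_b2^{-b}\quad(0\le b\le r),\qquad\mathbb EN=1.\tag{5}$$
For an integer $1\le m\le r$, define
$$\Gamma_q(m)=1-\min_{\theta\in\mathbb R}\ \mathbb E\big[|1-\theta N|^q(1-2^{-m})^N\big].$$

**Lemma 9.** *Let $1\le h,m\le r$ be integers.*

1. *If $\mu(g)\ge2^{-h}$, then $\mu(G_r[g])\ge\pi_h2^{-h}/2$.*
2. *If $\beta_t(g)\le2^{-m}$, then $\beta_{2t}(G_r[g])\le\Gamma_q(m)$.*

*Proof.* For part 1, keep only the event $N=2^h$ in (1), and use $1-(1-2^{-h})^{2^h}\ge1-1/e\ge\frac12$.

For part 2, Lemma 7 bounds $1-\beta_{2t}(G_r[g])$ from below by the minimum of $\mathbb E[|P|^q(1-2^{-m})^N]$ over $P=1+\sum_ca_cA_c$. This objective is convex in $P$. It is also invariant under each swap $z_{i,0}\leftrightarrow z_{i,1}$. The swaps generate a group that acts transitively on the terms. Averaging $P$ over that group gives a polynomial $1-\theta N$ whose objective is no larger. ∎

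It remains to bound $\Gamma_q(m)$. The weight $(1-2^{-m})^N$ suppresses values of $N$ far above $2^m$, so we work with values near $2^m$. For squared error, a single value is enough.

**Lemma 10.** $\Gamma_2(m)\le5\cdot2^{-m}/\pi_m$.

*Proof.* Put $\omega=(1-2^{-m})^N$. By (2) and (5),
$$\mathbb E\omega\ge1-2^{-m},\qquad\mathbb E[N\omega]\le1,\qquad\mathbb E[N^2\omega]\ge\pi_m2^m/4.$$
Minimizing the quadratic in $\theta$ gives
$$\mathbb E[(1-\theta N)^2\omega]\ \ge\ \mathbb E\omega-\frac{(\mathbb E[N\omega])^2}{\mathbb E[N^2\omega]}\ \ge\ 1-2^{-m}-\frac{4\cdot2^{-m}}{\pi_m}.$$
Since $\pi_m\le1$, the claim follows. ∎

Absolute error penalizes large values less. To compensate, we take $m$ in a range where $\pi_b$ is still increasing.

**Lemma 11.** *Let $\kappa\ge1$ be an integer. Suppose that $\pi_b/\pi_{b-1}\ge1+1/\kappa$ for $1\le b\le m$, and that $\pi_b/\pi_{b-1}\le2$ for $m<b\le r$. Then*
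$$\Gamma_1(m)\le2^{4\kappa+3}(r+1)\,\pi_m2^{-m}.$$

*Proof.* Put $\Delta=4\kappa$, $\omega=(1-2^{-m})^N$, and $Z=\mathbb E\min(1,2^{-m}N)$. By (5) and the two hypotheses,
$$Z=\sum_{b\le m}\pi_b2^{-m}+\sum_{b>m}\pi_b2^{-b}\le(r+1)\pi_m2^{-m}.$$
For every $\theta$,
$$1-\mathbb E[|1-\theta N|\omega]=\mathbb E[1-\omega]+X_\theta,\qquad\text{where } X_\theta:=\mathbb E\big[(1-|1-\theta N|)\,\omega\big].$$
We have $\mathbb E[1-\omega]\le Z$, so it suffices to show that $X_\theta\le2^{\Delta+2}Z$.

If $\theta\le2^{\Delta+2-m}$, this follows from
$$1-|1-\theta N|\le\min(1,\theta N)\le2^{\Delta+2}\min(1,2^{-m}N).$$

Now let $\theta>2^{\Delta+2-m}$. When $N\ge2^{m-\Delta}$ we have $\theta N>4$, so $1-|1-\theta N|\le-\theta N/2$. For smaller $N$ we use $1-|1-\theta N|\le\theta N$. Dropping the negative contribution of $N>2^m$, and applying (2) and (5), we get
$$X_\theta\le\theta\Big(\sum_{b<m-\Delta}\pi_b-\frac18\sum_{m-\Delta\le b\le m}\pi_b\Big),$$
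where $\pi_b=0$ for $b<0$.

Let $F=\sum_{b\le m}\pi_b$. For $b\le m$, the first hypothesis gives $\pi_{b-\Delta}\le(1+1/\kappa)^{-4\kappa}\pi_b\le\pi_b/16$. So the first sum is at most $F/16$, and the second is at least $15F/16$. Hence $X_\theta\le0$. ∎

## 5 Proof of the main theorems

Theorems 1 and 2 use the same construction with different parameters.

1. Start with one term of width $h$. It has $\mu=2^{-h}$ and $\beta_1=0$.
2. For $D$ rounds, attach the current DNF to $G_r$, and then use Corollary 8 to restore $\mu\ge2^{-h}$. Each round doubles the degree and weakens our bound on $\beta$ by a factor $2^\ell$.
3. Rescale once more to make the DNF nearly balanced.

The next lemma carries out these steps, leaving one numerical condition to check.

**Lemma 12.** *Let $r,h,\ell,D$ be positive integers with $h+(D+1)\ell\le r$. Suppose that*
$$\Gamma_q(m)\le2^{\ell-m}\pi_h/5\qquad\text{for all integers } m\in[h,\ h+(D+1)\ell].\tag{6}$$
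*Then there is a monotone DNF $f$ of size between $2^{Dr}$ and $2^{O(Dr)}$ such that*
$$\tfrac12-2^{-\ell}\le\mu(f)\le\tfrac12\qquad\text{and}\qquad\beta_{2^D}(f)\le2^{-\ell}.$$

*Proof.* Put $R=\lceil4/\pi_h\rceil\le5/\pi_h$ and $m_i=h+(D+1-i)\ell$. Let $g_0$ be the AND of $h$ variables, and define
$$g_{i+1}=\mathrm{Tribes}_{2R,1}\big[G_r[g_i]\big].$$
We claim that for $0\le i\le D$,
$$\mu(g_i)\ge2^{-h}\qquad\text{and}\qquad\beta_{2^i}(g_i)\le2^{-m_i}.$$
Both statements hold for $i=0$. Suppose they hold for some $i<D$. By Corollary 8 and Lemma 9,
$$\mu(g_{i+1})\ge1-e^{-R\,\mu(G_r[g_i])}\ge1-e^{-2\cdot2^{-h}}\ge2^{-h}.$$
Using (6) as well,
$$\beta_{2^{i+1}}(g_{i+1})\le R\,\Gamma_q(m_i)\le2^{\ell-m_i}=2^{-m_{i+1}}.$$
This proves the claim.

Let $\delta=2^{-\ell}\mu(g_D)$, so that $2^{-h-\ell}\le\delta\le2^{-\ell}$. Let $Q$ be the largest integer with $(1-\delta)^Q\ge\frac12$. Then $1\le Q\le1/\delta\le2^{h+\ell}$, and
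$$(1-\delta)^Q\le(1-\delta)^{Q+1}+\delta<\tfrac12+2^{-\ell}.$$
Take $f=\mathrm{Tribes}_{Q,\ell}[g_D]$. Corollary 8 gives the stated bounds on $\mu(f)$, and also
$$\beta_{2^D}(f)\le Q\cdot2^{-\ell}\cdot2^{-h-\ell}\le2^{-\ell}.$$
Finally, the size of $f$ is $Q(2R\cdot2^r)^D$, where $Q\le2^r$ and $R\le5\cdot2^r$. ∎

In the next two subsections, asymptotic notation refers to $D\to\infty$.

### 5.1 Degree and sparsity under squared error

*Proof of Theorem 1.* Take $q=2$ and
$$\ell=\lceil10\log D\rceil,\qquad h=4(D+1)^2\ell,\qquad r=2h.$$
For $0\le j\le(D+1)\ell\le h/4$,
$$\frac{\pi_{h+j}}{\pi_h}=\prod_{i=1}^j\Big(1-\frac{2i-1}{h+i}\Big)\ge\prod_{i=1}^j4^{-(2i-1)/h}=4^{-j^2/h}\ge2^{-\ell/2}.$$
Also $\pi_h\ge1/(2h+1)$. Since $(2h+1)^2=O(D^4\log^2D)$ and $2^{\ell/2}\ge D^5$, for large $D$ we obtain
$$\pi_h\pi_{h+j}\ge\frac{2^{-\ell/2}}{(2h+1)^2}\ge25\cdot2^{-\ell}.$$
By Lemma 10, this implies (6). Put $t=2^D$. Lemma 12 gives a monotone DNF $f_0=\bigvee_jT_j$ of size $s_0=2^{O(D^3\log D)}$ with
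$$\mu:=\mu(f_0)=\tfrac12-o(1),\qquad\beta:=\beta_t(f_0)=o(1).$$

*Degree.* Let $p_0\in V_t(f_0)$, and put $P=1-p_0$ and $a=P(0)$. Since $P=a$ wherever $f_0=0$, inequality (3) gives
$$\begin{aligned}
\mathbb E(f_0-p_0)^2&=\mathbb E\big(P-(1-f_0)\big)^2\\
&\ge(1-\beta)a^2-2a(1-\mu)+(1-\mu)\\
&\ge(1-\mu)-\frac{(1-\mu)^2}{1-\beta}=\frac14-o(1).
\end{aligned}\tag{7}$$

*Sparsity.* Introduce fresh variables $u_{j,i}$, and let
$$f=\bigvee_{j=1}^{s_0}\bigvee_{i=1}^{s_0}T_j\wedge u_{j,i}.$$
This DNF has size $s_0^2$, and each of its terms has a variable of its own. Let $p$ be a polynomial in its terms with at most $2^{t/2}$ monomials of degree $t$ or more. Fix $u$ uniformly at random.

A monomial of degree at least $t$ survives with probability at most $2^{-t}$. So $p|_u\in V_t(f_0)$ except with probability at most $2^{-t/2}$. Also, except with probability at most $s_02^{-s_0}$, every $j$ has some $u_{j,i}=1$, in which case $f|_u=f_0$. Both failure probabilities are $o(1)$. Applying (7) to the remaining values of $u$ gives $\mathbb E(f-p)^2\ge\frac14-o(1)$.

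Given $s$, we can choose $D=\Omega((\log s/\log\log s)^{1/3})$ with $s_0^2\le s$. ∎

### 5.2 Matching all low-order intersections

*Proof of Theorem 2.* Take $q=1$ and
$$\kappa=11(D+1),\qquad\ell=11\kappa,\qquad h=\kappa^3,\qquad r=2\kappa^3+4\kappa^2.$$
Then $(D+1)\ell=\kappa^2$. The ratio $\pi_b/\pi_{b-1}=(r-b+1)/b$ decreases with $b$, and it satisfies
$$\frac{\pi_b}{\pi_{b-1}}\ge\frac{\kappa+3}{\kappa+1}\ge1+\frac1\kappa\quad(1\le b\le h+\kappa^2),\qquad\frac{\pi_b}{\pi_{b-1}}\le1+\frac4\kappa\le2\quad(h<b\le r).$$
So Lemma 11 applies to every integer $m\in[h,h+\kappa^2]$. For these $m$ we also have $\pi_m/\pi_h\le(1+4/\kappa)^{\kappa^2}\le2^{6\kappa}$. Therefore
$$\Gamma_1(m)\le8(r+1)\,2^{10\kappa}\,\pi_h2^{-m}.$$
For large $D$ we have $40(r+1)\le2^\kappa$, which gives (6).

Put $t=2^D$. Lemma 12 gives a monotone DNF $f$ of size $2^{O(D^4)}$ with $\mu:=\mu(f)\in[\frac12-o(1),\frac12]$ and $\beta:=\beta_t(f)=o(1)$. Given $s$, we can choose $D=\Omega((\log s)^{1/4})$ so that this size is at most $s$.

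Let $\varphi$ be as in Lemma 6, and put $\varphi'=(1-\beta)\varphi$. Then $|\varphi'|\le1$, and the nonnegative function $1-\varphi'$ has mean $\beta$. Consequently $\alpha:=\mathbb E[\varphi'f]$ lies in $[\mu-\beta,\mu]$. Define
$$\psi(x)=\begin{cases}\varphi'(x)&\text{if }f(x)=1,\\-\alpha/(1-\mu)&\text{if }f(x)=0.\end{cases}$$
Then $\mathbb E\psi=0$, and $|\psi|\le1$ because $0\le\alpha\le\mu\le\frac12$. For $1\le|J|<t$, the function $T_J$ vanishes wherever $f=0$, so $\mathbb E[\psi T_J]=\mathbb E[\varphi'T_J]=0$.

Let $\nu_0$ and $\nu_1$ have densities $1-\psi$ and $1+\psi$. Properties 1 and 3 follow. The acceptance probabilities are $\mu-\alpha\le\beta$ under $\nu_0$ and $\mu+\alpha\ge2\mu-\beta$ under $\nu_1$, which gives property 2. Finally, every $p\in V_t(f)$ satisfies
$$\mathbb E|f-p|\ge\mathbb E[\psi(f-p)]=\alpha=\tfrac12-o(1).\qquad∎$$

### 5.3 Fourier weight on sets with large covers

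*Proof of Theorem 3.* Write $w=2^d$. Let $M_d$ be the depth-$d$ recursive majority of three, on $3^d$ variables. Its minterms are obtained by recursively choosing two children of each chosen gate. There are $3^{w-1}$ of them, each with $w$ variables.

Put $F_d=(-1)^{M_d}$, and draw a set $S_d$ with probability $\widehat{F_d}(S_d)^2$. On $\pm1$ inputs, majority equals $(a+b+c-abc)/2$. Since $F_{d-1}$ has mean zero, the four resulting summands of $F_d$ have disjoint Fourier supports. Hence $S_0$ is a singleton, and $S_d$ is distributed as follows:

- with probability $3/4$, it is a copy of $S_{d-1}$ inside one uniformly chosen subtree;
- with probability $1/4$, it is a union of independent copies of $S_{d-1}$ in all three subtrees.

Define $W_d$ along the same recursion, starting from $W_0=1$. In the first case, $W_d$ is the value of the chosen subtree. In the second, it is half the sum of the three values.

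Covering $S_d$ takes at least $W_d$ minterms. This follows by induction, because each minterm meets exactly two subtrees and restricts to a minterm in each of them.

The recursion gives
$$\mathbb EW_d=\tfrac98\,\mathbb EW_{d-1},\qquad\mathbb EW_d^2=\tfrac{15}{16}\,\mathbb EW_{d-1}^2+\tfrac38\,(\mathbb EW_{d-1})^2.$$
Thus $\mathbb EW_d=w^\gamma$. The ratio $\rho_d=\mathbb EW_d^2/(\mathbb EW_d)^2$ satisfies $\rho_0=1$ and $\rho_d=(20\rho_{d-1}+8)/27$, so $\rho_d\le8/7$ for all $d$. By Chebyshev's inequality,
$$\Pr[W_d\ge w^\gamma/2]\ge3/7.$$

Let $Y$ be a set of $w$ fresh variables, and let $g$ be the XOR of $M_d$ with the parity of $Y$. Since $M_d$ is self-dual, $g$ has a DNF of width $2w$ and size $2^{O(w)}$. Each of its terms is a minterm of $M_d$, with all literals positive or all negated, together with a full assignment to $Y$.

Let $\mathcal S$ consist of the sets $S\cup Y$ such that covering $S$ takes at least $w^\gamma/2$ minterms of $M_d$. Since $\widehat g(S\cup Y)^2=\widehat{F_d}(S)^2/4$, the function $g$ has Fourier weight at least $3/28$ on $\mathcal S$.

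Finally, take $f=g[\mathrm{Tribes}_{5\cdot2^w,\,w}]$, which has width $3w$ and size $2^{O(w)}$. We have $f\le g$. When $g=1$, the copy attached to the first satisfied term rejects with probability at most $e^{-5}$. So $\|f-g\|_2^2\le e^{-5}$. By Parseval's identity and the triangle inequality, the weight of $f$ on $\mathcal S$ is at least
$$\big(\sqrt{3/28}-e^{-5/2}\big)^2>1/20.$$
Any family of terms of $f$ that covers a member of $\mathcal S$ involves at least $w^\gamma/2$ distinct terms of $g$. Each of these brings at least $w$ variables from its own copy of Tribes. ∎

## 6 Conclusion

We end with the gaps that remain and a possible direction for closing the largest one.

### 6.1 Open problems

The worst-case degree of a DNF in its terms, under constant squared error, lies between $2^{\Omega((\log s/\log\log s)^{1/3})}$ and $O(\sqrt s)$. The main problem is to decide whether it is $s^{o(1)}$. A smaller one is to decide whether the exponent $1/4$ in Theorem 2 can be raised to match Theorem 1.

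For covers of the spectrum, the worst-case number of terms lies between $\Omega((\log s)^{0.169})$ and $O(\log s)$. We have no reason to think that recursive majority is extremal.

### 6.2 Is the exponent one third the truth?

Our exponent comes from two constraints. The construction uses up part of $\log(\mu/\beta_t)$ in every round, so this quantity must start at about $D$. The outer DNF must then make $\log N$ fluctuate by about $D$ after conditioning on a term, which in our construction costs width about $D^2$ per round.

We have not shown that either constraint applies to arbitrary DNFs. If some form of both does, the degree could be as small as $2^{(\log s)^{1/3+o(1)}}$ for every DNF. Subcubes would then sit strictly between independent events, for which constant degree suffices, and arbitrary events, for which degree $\Theta(\sqrt s)$ is needed.
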